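# A Short Proof of the Approximation Guarantee of MOMS for Size-Constrained Monotone k-Submodular Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Qian, Shi, Tang and Zhou showed that their evolutionary algorithm MOMS, applied to a monotone k-submodular function with total size budget b, finds a 1/2-approximate solution within 8eb expected iterations. Their proof, like the earlier analyses of the greedy algorithm, turns an optimal solution into the computed one through a sequence of hybrid solutions. We give a shorter proof that builds no such sequence. It uses one function of the current solution, namely its value plus the value of its best completion, and a single line of inequalities. The resulting bound is 16b < 8eb for every ground set with at least two elements, a restriction that is implicit in the original proof and cannot be dropped. We also give instances with k = 2 and any b ≥ 3 on which MOMS needs at least b/32 expected iterations.**

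***Index Terms*—k-submodular functions, size constraints, multi-objective evolutionary algorithms, potential functions, running time analysis.**

## I. Introduction

Many selection tasks ask for at most $b$ items that maximize a monotone submodular function, and the greedy algorithm solves them within a factor of $1-1/e$ [7]. If every selected item must also receive one of $k$ labels, such as a topic or a sensor type, the natural objectives are the monotone $k$-submodular functions.

For this problem, Ohsaka and Yoshida [8] obtained the ratio $1/2$ with the greedy algorithm and with a sampled version of it. Sakaue [10] extended the greedy guarantee to matroids. The ratio is asymptotically optimal in $k$ for polynomially many value queries [4], and a recent preprint sharpens the hardness threshold to $k/(2k-1)$ [2]. Qian et al. [9] designed the evolutionary algorithm MOMS. Their main theorem states that it reaches the ratio $1/2$ within $8eb$ expected iterations.

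These guarantees face a common obstacle. The classical argument evaluates the union of the current solution and an optimal one, but here that union may give an item two labels. The proofs in [8], [9], [10], following [4], [11], therefore rewrite an optimal solution step by step along the run. They define two auxiliary solutions per step, maintain invariants for them, and sum the losses. The recent backward induction of Chen et al. [3] for non-monotone functions also carries such a hybrid solution.

In this paper, we replace that construction by a potential that depends only on the current solution. The results are as follows.

- For ground sets of size $n\ge2$, we give a short proof, using no outside result, that MOMS finds a $1/2$-approximate solution within $16b<8eb$ expected iterations (Theorem 1).
- For $k=2$, $b\ge3$ and $n=3b^2$, we give an instance that requires at least $b/32$ expected iterations (Theorem 2). Thus the short proof loses only a constant factor in the worst case.

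Several ingredients are inherited. The choice of the exchanged element comes from [8], the sampling estimate from [6], [8], and the restart from the empty solution from [9]. The sum of the values of a solution and of an extension of it occurs in Eq. (3) of [9], and reflects the loss-versus-gain accounting of [1]. Comparing with the optimum of the remaining problem is the idea behind the inductive analysis of greedy allocation by Lehmann, Lehmann and Nisan [5]. Our contribution is to combine them so that one step of the algorithm can be analyzed in isolation.

Sections II and III recall the problem and the algorithm. Sections IV and V prove the two theorems, Section VI compares the proof with earlier ones, and Section VII concludes.

## II. The Size-Constrained k-Submodular Problem

Let $V$ be a set of $n$ elements and $[k]=\{1,\dots,k\}$ the set of labels. A *solution* is a set $x\subseteq V\times[k]$ with at most one pair for each element. It corresponds to the vector in $\{0,\dots,k\}^n$ that lists the labels, with $0$ for the unused elements, which we call *free*. Its size is $|x|$. We write $x+p$ and $x-p$ for adding and deleting a pair $p$.

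**Definition 1** (Monotone)**.** *A function $f$ on solutions is monotone if $f(x)\le f(y)$ whenever $x\subseteq y$.*

**Definition 2** ($k$-Submodular)**.** *A function $f$ on solutions is $k$-submodular if all solutions $x,y$ satisfy*

$$f(x)+f(y)\ge f(x\cap y)+f(x\sqcup y),$$

*where $x\sqcup y$ is obtained from $x\cup y$ by discarding every element that has two labels.*

In particular, $x\sqcup y=x\cup y$ whenever the union is a solution.

**Definition 3** (The Problem)**.** *Given a nonnegative monotone $k$-submodular function $f$ and a budget $b\in[n]$, maximize $f(x)$ subject to $|x|\le b$.*

The optimal value is denoted by $OPT$. A solution $x$ is *$1/2$-approximate* if $|x|\le b$ and $f(x)\ge OPT/2$.

## III. The MOMS Method

MOMS [9] seeks large value and small size at the same time, counting the value of any solution of size at least $2b$ as $-\infty$. A solution *weakly dominates* another if it is no worse in both respects, and *dominates* it if it is also better in one.

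The algorithm keeps a population $P$. A solution $y$ *offered* to $P$ is rejected if a member dominates it. Otherwise, the members weakly dominated by $y$ are removed and $y$ is added. Two solutions of equal size are always comparable, so $P$ holds at most one solution of each size.

**Algorithm 1** (MOMS)**.** Start with $P=\{\emptyset\}$ and repeat the following iteration.

1. Select $x\in P$ uniformly at random.
2. Obtain $y$ by flipping each position of the vector $x$ independently with probability $1/n$. A flipped position takes one of its $k$ other values uniformly at random.
3. If no member of $P$ dominates $y$, offer $y$ to $P$, and then offer each solution generated by RLS($y$).

When stopped, return the best member of $P$ of size at most $b$.

**Algorithm 2** (Randomized local search, RLS($y$))**.** Start with $x=y$. Each step below generates one solution.

1. While $|x|<b$, draw a sample $R$ of $\big\lceil\frac{n-|x|}{b-|x|}\ln(2(b-|y|))\big\rceil$ free elements, and add a pair $p\in R\times[k]$ that maximizes $f(x+p)$.
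2. While $|x|>b$, draw a sample of $\big\lceil\frac{b+1}{|x|-b}\big\rceil$ pairs of $x$, and delete a sampled pair $p$ that maximizes $f(x-p)$.

Samples are drawn uniformly with replacement, and ties are broken arbitrarily. The sample sizes are written without rounding in [9]; we round them up.

## IV. Theoretical Analysis: General Cases

Theorem 1 is the main theorem of [9], with a slightly smaller constant. The idea of the proof is that a greedy step may lower the best value that is still attainable, but it is unlikely to lower it by more than the step gains.

**Theorem 1.** *For every instance of Definition 3 with $n\ge2$, MOMS finds a $1/2$-approximate solution within at most $16b<8eb$ iterations in expectation.*

*Proof.* For a solution $x$ with $|x|\le b$, let

$$\Phi(x)=f(x)+\max\{f(z) : z\supseteq x \text{ is a solution of size } b\}.$$

Then $\Phi(\emptyset)\ge OPT$ by monotonicity, and $\Phi(x)=2f(x)$ if $|x|=b$.

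We claim that each step of RLS($\emptyset$) decreases $\Phi$ with probability at most $1/(2b)$. Let $x$ be the current solution, and fix $z$ attaining the maximum in $\Phi(x)$. The elements used by $z\setminus x$ form a fraction $\rho=\frac{b-|x|}{n-|x|}$ of the free elements. Hence $R$ misses all of them with probability at most

$$(1-\rho)^{\ln(2b)/\rho}\le \frac1{2b}. \tag{1}$$

Suppose that it does not, and let $p$ be the pair added. Choose $q\in z\setminus x$ whose element is in $R$, taking the element of $p$ if $z$ uses it. Then $z-q+p$ is a solution of size $b$ containing $x+p$, so

$$\Phi(x+p)\;\ge\; f(x+p)+f(z-q+p)\;\ge\; f(x+q)+f(z-q)\;\ge\; f(x)+f(z)\;=\;\Phi(x). \tag{2}$$

The second inequality uses the greedy choice of $p$ and monotonicity. The third is Definition 2, since $x+q$ and $z-q$ have intersection $x$ and union $z$. This proves the claim. Thus, with probability at least $1/2$, none of the $b$ steps decreases $\Phi$, and the last solution $x$ satisfies $2f(x)=\Phi(x)\ge OPT$.

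In MOMS, only $\emptyset$ weakly dominates $\emptyset$, so it stays in $P$ and always passes the test in line 3. It also keeps out all solutions of size at least $2b$, so $|P|\le2b$. Whatever the past, an iteration therefore selects $\emptyset$, flips nothing, and obtains a $1/2$-approximate solution from RLS($\emptyset$) with probability at least

$$\frac1{2b}\cdot\Big(1-\frac1n\Big)^n\cdot\frac12\;\ge\;\frac1{2b}\cdot\frac14\cdot\frac12\;=\;\frac1{16b}.$$

The expected waiting time is at most $16b$. □

From then on $P$ always contains a $1/2$-approximate solution, because a solution is rejected or removed only in favor of one that weakly dominates it.

## V. Theoretical Analysis: Special Cases

This section shows that Theorem 1 cannot be extended to $n=1$ or improved by more than a constant factor. Neither fact is needed for its proof.

### A. A Single Element

The condition $n\ge2$ is not stated in [9], but it is used there in the estimate $(1-1/n)^n\ge1/(2e)$. To see that it is necessary, let $n=b=1$, and let $f$ equal $1$ if the element has label $1$ and $0$ otherwise. This function is monotone and $k$-submodular. Every other label gives a solution dominated by $\emptyset$, so MOMS draws uniform labels until it sees label $1$. This takes $k$ expected iterations, which exceeds $8eb$ for $k\ge22$.

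### B. A Linear Lower Bound

The proof of Theorem 1 ignores every member of the population except $\emptyset$. In Example 1, the first mutation may waste two units of the budget, after which MOMS essentially has to wait until $\emptyset$ is selected again. As in the hard instances of [2], [4], the objective depends only on a few counts.

**Example 1.** *Let $k=2$, $b\ge3$, $n=3b^2$ and $\varepsilon=1/(4b)$, and fix $G\subseteq V$ with $|G|=b$. For a solution $x$, let $a$ and $c$ count the elements of $G$ with labels $1$ and $2$, respectively, and let $w$ count the used elements outside $G$. Set*

$$f(x)=\sum_{t=1}^{a}(b-t)+c\,(b-1-a)+\varepsilon(2a+w).$$

The gain $f(x+p)-f(x)$ of a new pair is

- $b-1-a-c+2\varepsilon$ for label $1$ in $G$,
- $b-1-a$ for label $2$ in $G$,
- $\varepsilon$ outside $G$.

These gains are nonnegative, since $a+c\le b-1$ whenever $G$ has a free element, and they do not increase as $x$ grows. By the characterization of Ward and Živný [11], every function with these two properties is $k$-submodular. As $f(\emptyset)=0$, this is an instance of Definition 3.

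**Theorem 2.** *On Example 1, MOMS needs at least $b/32$ iterations in expectation to find a $1/2$-approximate solution.*

*Proof.* Call a solution *trapped* if $c=0$, $w\ge2$ and $a\le b-2$. Giving label $2$ to all of $G$ shows that $OPT\ge b(b-1)$. A trapped solution of size at most $b$ has value at most $b(b-1)/2-1+2b\varepsilon<OPT/2$.

Started from a trapped solution, RLS generates only trapped solutions. An addition never uses label $2$ in $G$, because label $1$ gains more when $c=0$. It also leaves the size at most $b$, so $w\ge2$ gives $a\le b-2$. A deletion leaves the size at least $b$, so $a\le b-2$ gives $w\ge2$.

The first mutation flips exactly two positions, both outside $G$, with probability

$$\binom{n-b}{2}\frac1{n^2}\Big(1-\frac1n\Big)^{n-2}\;\ge\;\frac12\cdot\frac{24}{27}\cdot\frac{23}{27}\cdot\frac1e\;>\;\frac18 .$$

The result has positive value, so it is passed to RLS. At each of the $b-2$ steps, $G$ has at least $b-|x|$ free elements. As in Eq. (1), the sample misses them with probability at most $1/(2(b-2))$. Hence, with probability at least $1/2$, every step adds an element of $G$ with label $1$.

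So with probability at least $1/16$, the first iteration ends with $P$ consisting of $\emptyset$ and, for each $s=2,\dots,b$, one solution with $(a,c,w)=(s-2,0,2)$. Condition on this event. Among trapped solutions of size at most $s$, exactly those with these counts maximize $f$, because label $1$ in $G$ gains more than $\varepsilon$. Consequently $|P|\ge b$ for as long as all newly generated solutions are trapped.

During that time, an iteration can generate an untrapped solution only if it selects $\emptyset$, or if it flips a position that lies in $G$ or is used by the selected solution. These events have probabilities at most $1/b$ and $3b/n=1/b$, respectively. The expected wait is therefore at least $b/2$, and multiplying by $1/16$ proves the theorem. □

## VI. Discussion

The proof in [9] constructs hybrids $z^{(i)}$, intermediate hybrids $z^{(i-1/2)}$ and target sets $S^{(i)}$ along the run, under the assumption that all samples hit their targets. It keeps track of their sizes and of their relation to the current solution, compares marginal gains through orthant submodularity, and telescopes the resulting inequalities. It also carries a hypothesis on the population, which is verified at the end.

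Taking the maximum in $\Phi$ makes all of this unnecessary. The completion $z$ is chosen afresh at each step and forgotten afterwards, so nothing has to be defined recursively or maintained. The exchange of [8] remains, as a witness for a single maximum, and $k$-submodularity is applied once, directly from its definition. The smaller constant is incidental: it comes from bounding $(1-1/n)^n$ by $1/4$ instead of $1/(2e)$.

The same line also replaces the hybrid constructions in the deterministic analyses. The greedy algorithm of [8] takes $R$ to be all free elements, so Eq. (2) holds at every step and gives the ratio $1/2$.

For the matroid constraint of [10], let $z$ range over the extensions of $x$ whose elements form a base. If $z$ uses the element of $p$, choose $q$ as before. Otherwise, that element closes a circuit with the base. Since $x+p$ is feasible, the circuit contains an element of $z\setminus x$, and we take $q$ on that element. In both cases $x+q$ and $z-q+p$ are feasible, and Eq. (2) applies unchanged.

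## VII. Conclusion

For ground sets with at least two elements, the guarantee of MOMS follows from one observation: a sampled greedy step rarely decreases the sum of the current value and the best attainable value. The resulting bound of $16b$ expected iterations is optimal in the worst case up to a constant factor. We have not determined the best constant.

## References

[1] N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz, "A tight linear time (1/2)-approximation for unconstrained submodular maximization," *SIAM Journal on Computing*, vol. 44, no. 5, pp. 1384–1402, 2015.

[2] S. Chen, "A tight oracle threshold for k-submodular maximization," arXiv:2610.26677, 2026.

[3] S. Chen, S. Chen, S. Gao, Z. Jiang, C. Wang, and W. Yang, "Beyond 1/3-approximation: Random greedy for constrained k-submodular maximization," arXiv:2609.15677, 2026.

[4] S. Iwata, S. Tanigawa, and Y. Yoshida, "Improved approximation algorithms for k-submodular function maximization," in *Proceedings of SODA'16*, 2016, pp. 404–413.

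[5] B. Lehmann, D. Lehmann, and N. Nisan, "Combinatorial auctions with decreasing marginal utilities," *Games and Economic Behavior*, vol. 55, no. 2, pp. 270–296, 2006.

[6] B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák, and A. Krause, "Lazier than lazy greedy," in *Proceedings of AAAI'15*, 2015, pp. 1812–1818.

[7] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions – I," *Mathematical Programming*, vol. 14, no. 1, pp. 265–294, 1978.

[8] N. Ohsaka and Y. Yoshida, "Monotone k-submodular function maximization with size constraints," in *Advances in Neural Information Processing Systems 28*, 2015, pp. 694–702.

[9] C. Qian, J.-C. Shi, K. Tang, and Z.-H. Zhou, "Constrained monotone k-submodular function maximization using multi-objective evolutionary algorithms with theoretical guarantee," *IEEE Transactions on Evolutionary Computation*, vol. 22, no. 4, pp. 595–608, 2018.

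[10] S. Sakaue, "On maximizing a monotone k-submodular function subject to a matroid constraint," *Discrete Optimization*, vol. 23, pp. 105–113, 2017. arXiv:1607.07957.

[11] J. Ward and S. Živný, "Maximizing k-submodular functions and beyond," *ACM Transactions on Algorithms*, vol. 12, no. 4, 2016. arXiv:1409.1399.
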